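# A Short Proof That Distributed Double-Newton Descent Converges Exponentially to the Two-Stage Optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Li, Gao, Gao, Zhang, and Zhou on the distributed double-Newton descent (DDND) algorithm asserts that all of its variables converge exponentially to optimal values. This article gives a short, self-contained proof for strongly convex $C^2$ costs, affine constraints, connected undirected communication graphs, and a feasible problem. The proof rests on one Lyapunov inequality, applied first to the devices and then to the lines. It needs no invariance principle, active-set analysis, rank condition, or gain condition. Two points in the original statement must be made precise. The optimum is the two-stage one, in which the lines deliver the cheapest dispatch at least cost. The projection must be compatible with the Hessian scaling. Examples show that the statement is false for the joint optimum of dispatch and delivery, and also for the Euclidean projection of the Newton direction.**

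***Index Terms*—Distributed algorithm, energy body (EB), error bound, exponential convergence, Newton descent.**

## I. Introduction

An energy internet connects energy bodies (EBs), each of which produces and consumes power, heat, and gas [1], [2]. Its operation requires a dispatch for every device and a flow on every line between EBs. Li *et al.* [1] designed the DDND algorithm to compute both through communication between neighbors. Their main result [1, Theorem 2] states that the convergence is exponential.

The difficulty lies in the rate. Projection onto the operating limits makes the dynamics discontinuous, and the equilibrium prices need not be unique. Moreover, the natural energy function can have zero derivative while the prices are still wrong.

Related analyses fall into two groups. The first concerns projected resource allocation. Yi *et al.* [3] studied the device dynamics of DDND without Hessian scaling. They proved asymptotic convergence by the invariance principle, and an exponential rate when there are no local constraints. The rate in [4] has the same restriction.

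The second group obtains rates with constraints or nonsmooth terms, but for other dynamics. Qu and Li [5] added a cross term to the energy of an augmented primal-dual flow whose constraint matrix has full row rank. Tang *et al.* [6] weakened this to linear independence of the active constraints. Saoud [7] combined a cross term with a nonsmooth Bregman remainder for an $\ell^1$ flow, obtaining a rate under strict dual margins and restricted injectivity.

The closest rate without a rank condition is that of Ozaslan *et al.* [8], for a proximal augmented Lagrangian flow with polyhedral terms. They first prove global asymptotic convergence. They then use Polyak–Łojasiewicz and Hoffman inequalities to obtain a rate after an entry time, provided that the dual gain is small enough. None of these results covers DDND.

The contributions of this article are as follows.

1) Under Assumptions 1–3 below, we prove that every DDND variable converges exponentially and that the limit is the two-stage optimum. One lemma treats both Newton layers. It gives the rate directly, with no preliminary proof of convergence.

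2) The simplification comes from a cross term built on the *positive part of the residual of the optimality conditions*. The projection is then handled by a one-line inequality, (17), which holds whichever constraints are active.

3) We show by examples that the conventions on the optimum and on the projection cannot be dropped. The same lemma also gives a modified algorithm that reaches the joint optimum.

The other ingredients are known. Bregman energies for Hessian-scaled flows appear in [9]. The error bound is Hoffman's [10], and error bounds are a classical route to linear rates [11]. Cross terms are used in [5]–[7] and in hypocoercivity [12]. To our knowledge, the construction in item 2) is new.

The proofs of [1] and its definition of the projection are in an online supplement that was not available to us, so we make no line-by-line comparison with those proofs. No lemma or theorem of [1] is used here.

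## II. System Model and Preliminary Formulation

### A. EB and Line Models

There are $n$ EBs. EB $i$ has participants $j=1,\dots,m_i$ and a router $j=0$. Node $ij$ has a decision $x_{ij}\in\Omega_{ij}\subset\mathbb R^3$, a cost $W_{ij}$, a must-run load $l_{ij}$, and a sign matrix $B_{ij}=\pm I_3$. Dropping indices denotes stacking. Thus $B$ is block diagonal, $\Omega_x=\prod\Omega_{ij}$, and $W(x)=\sum W_{ij}(x_{ij})$. The surplus of EB $i$ is

$$s_i(x)=\sum_{j=0}^{m_i}(B_{ij}x_{ij}-l_{ij}).\tag{1}$$

The vector $\chi$ collects the flows on all power, heat, and gas lines. Its capacity set is $\Omega_\chi$, and its total delivery cost is $F(\chi)$. The three incidence matrices are assembled into $O$, so that $(O\chi)_i\in\mathbb R^3$ is the net outflow of EB $i$.

*Assumption 1:* The sets $\Omega_x$ and $\Omega_\chi$ are polyhedra. The costs $W$ and $F$ are $C^2$ near these sets, with Hessians at least $\mu I$ on them for some $\mu>0$.

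This is the strongly convex, affinely constrained setting of [1, Section II-D]. The polyhedra may be unbounded or have empty interior.

### B. Energy Management Problem

Problem (33)–(36) of [1] consists of a dispatch part and a delivery part:

$$x^*=\arg\min\Big\{W(x):x\in\Omega_x,\ \sum_i s_i(x)=0\Big\},\tag{2}$$

$$\chi^*=\arg\min\{F(\chi):\chi\in\Omega_\chi,\ O\chi=s(x^*)\}.\tag{3}$$

*Assumption 2:* Problems (2) and (3) are feasible.

By strong convexity, both minimizers exist and are unique. We call $(x^*,\chi^*)$ the *two-stage optimum*.

One could also read (33)–(36) as the joint problem

$$\min\{W(x)+F(\chi):x\in\Omega_x,\ \chi\in\Omega_\chi,\ O\chi=s(x)\}.\tag{4}$$

However, the device updates of DDND contain no line data, and they do not solve (4) in general (Section IV-A). The reading (2)–(3) agrees with the experiment in [1, Section IV-A], which recovers the dispatch computed in [2] without a line model.

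## III. Newton-Based Dynamics and Their Convergence

### A. Communication Structure and Preliminary Knowledge

*Assumption 3:* The communication graph $G$ on all nodes and the graph $G_i$ inside each EB are undirected and connected, with positive edge weights.

Let $L_G$ and $L_i$ be their Laplacians tensored with $I_3$. An arbitrary gain $\varpi>0$ is absorbed into $L_G$. Each matrix is symmetric positive semidefinite. Its kernel consists of the vectors with equal blocks, and its range consists of the vectors whose blocks sum to zero. Connectivity of the line graphs is not needed once (3) is feasible.

We write $|\cdot|$ for the Euclidean norm and $(\cdot)_+$ for the entrywise positive part. The normal cone of a convex set $\Omega$ at $x\in\Omega$ is

$$N_\Omega(x)=\{\nu:\langle\nu,x'-x\rangle\le0\ \text{ for all }x'\in\Omega\}.$$

Two textbook facts are used. First, the Karush–Kuhn–Tucker (KKT) conditions are necessary and sufficient for minimizing a differentiable convex function under affine constraints. Second, for a nonempty closed convex set $S$, the function $\frac12\operatorname{dist}(w,S)^2$ is $C^1$ with gradient $w-\bar w$, where $\bar w$ is the point of $S$ nearest to $w$.

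*Lemma 1 (Hoffman [10]):* Let $R$ be an affine map between Euclidean spaces, and suppose that $S=\{w:R(w)\le0\}$ is nonempty. Then there is $\kappa>0$ such that $\operatorname{dist}(w,S)\le\kappa|R(w)_+|$ for all $w$.

The standard proof is recalled in Appendix A.

### B. Algorithm and Main Results

In stacked form, the updates (37)–(46) of [1] consist of a device layer, a surplus tracker, and a line layer:

$$\begin{aligned}\nabla^2W(x)\dot x&\in-\nabla W(x)+B^Ty-N_{\Omega_x}(x),\\ \dot y&=l-Bx-L_Gy-L_Gz,\qquad \dot z=L_Gy;\end{aligned}\tag{5}$$

$$\dot v_i=-L_iv_i-B_i\dot x_i,\qquad \hat s_i=-(1+m_i)v_{i0};\tag{6}$$

$$\nabla^2F(\chi)\dot\chi\in-\nabla F(\chi)+O^T\lambda-N_{\Omega_\chi}(\chi),\qquad\dot\lambda=\hat s-O\chi.\tag{7}$$

A *solution* is a locally absolutely continuous curve on $[0,\infty)$ that keeps $x\in\Omega_x$ and $\chi\in\Omega_\chi$ and satisfies (5)–(7) almost everywhere. As in [1], we require $v(0)=l-Bx(0)$, and the other initial values are arbitrary. Equation (6) is dynamic average consensus [13]. Summing its blocks and integrating gives

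$$\sum_j v_{ij}+s_i(x)=0\quad\text{for all }i\text{ and }t.\tag{8}$$

*Remark 1:* In [1], the primal updates are written with a differentiated projection. We interpret it at the current point, through the inclusions in (5) and (7). Let $H$ be the Hessian and $g$ the force, for example $g=-\nabla W+B^Ty$. Each of the following rules satisfies $H\dot x\in g-N_\Omega(x)$ and is therefore covered:

- Project $H^{-1}g$ onto the tangent cone in the norm defined by $H$.
- Project $g$ onto the tangent cone and then multiply by $H^{-1}$, provided that the trajectory remains in $\Omega$.
- Project $H^{-1}g$ onto the tangent cone in the Euclidean norm, provided that $\Omega$ is a box and $H$ is diagonal.

Without its proviso, the last rule can stop at a nonoptimal point (Section IV-C).

Layers (5) and (7) have a common form. Let a polyhedron $\Omega$ and a cost $f$ be as in Assumption 1. Let $A$ be any matrix and $L$ any symmetric positive semidefinite matrix, possibly zero. Consider the problem

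$$\min_{x,z}\{f(x):x\in\Omega,\ Ax+Lz=b\}\tag{9}$$

and the following dynamics with a continuous input $e(t)$:

$$\begin{aligned}\nabla^2f(x)\dot x&=-\nabla f(x)+A^Ty-\nu,\qquad \nu\in N_\Omega(x),\\ \dot y&=b-Ax-Ly-Lz+e,\qquad\dot z=Ly.\end{aligned}\tag{10}$$

For $e=0$, the equilibrium conditions of (10) are the KKT conditions of (9). If (9) is feasible, its optimal $x^*$ is unique. The equilibria then form the nonempty set $\{x^*\}\times S$, where

$$S=\{(y,z):A^Ty-\nabla f(x^*)\in N_\Omega(x^*),\ Ly=0,\ Ax^*+Lz=b\}.\tag{11}$$

*Lemma 2:* Suppose that (9) is feasible and that $e(t)$ tends to zero exponentially. Then every solution of (10) converges exponentially to a point of $\{x^*\}\times S$.

Lemma 2 is proved in Appendix B. The next two results correspond to Theorems 1 and 2 of [1].

*Theorem 1:* Under Assumptions 1–3, every equilibrium of (5)–(7) that satisfies (8) has $x=x^*$, $\chi=\chi^*$, and $v_{ij}=v_{ij}^*:=-s_i(x^*)/(1+m_i)$. Its prices $y_{ij}$ are all equal.

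Theorem 1 is proved in Appendix C.

*Theorem 2:* Under Assumptions 1–3, let $X=(x,y,z,v,\chi,\lambda)$ be any solution of (5)–(7). Then there are an equilibrium $X^\infty$ and constants $M,\gamma>0$ such that

$$|X(t)-X^\infty|\le M\exp(-\gamma t)\qquad\text{for all }t\ge0.$$

The dispatch and the flows of $X^\infty$ are the two-stage optimum $(x^*,\chi^*)$.

Theorem 2 is proved in Appendix D.

*Remark 2:* Solutions exist from every admissible initial state under the first rule of Remark 1. Indeed, a continuous vector field projected onto a closed convex set in a continuous metric has local absolutely continuous solutions [14, Theorem 4.2 and Section 5]. Apply this to (5), solve the linear equation (6), and apply it to (7) with time as an extra state. Estimates (14) and (15) below bound the states, and hence the velocities, on finite intervals. The solutions therefore extend to $[0,\infty)$.

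*Remark 3:* Lemma 2 also yields an algorithm for the joint problem (4). Let $J$ place block $i$ of a vector at router $i0$, with zeros at the participants. In (10), take the primal variable $(x,\chi)\in\Omega_x\times\Omega_\chi$ and

$$f=W+F,\quad A=[B,\ -JO],\quad b=l,\quad L=\operatorname{diag}(L_1,\dots,L_n),\quad e=0.$$

The equation in (9) is solvable for $z$ exactly when $O\chi=s(x)$. Under Assumptions 1 and 3, these dynamics thus converge exponentially to the minimizer of (4) whenever (4) is feasible. They differ from DDND but remain distributed, since each line is driven by the prices at its two routers.

## IV. Case Studies

The examples below are computed exactly. Unused device coordinates are fixed at zero. They and the unused lines are given the cost $\frac12(\cdot)^2$.

### A. Two-Stage Versus Joint Optimum

Take two EBs, each with a generator $x_i\in[0,2]$ of cost $\frac12x_i^2$. EB 2 has a must-run load of $2$. The line from EB 1 to EB 2 has cost $\frac12\chi^2$ and capacity $2$. All Hessians are identities, so the rules of Remark 1 coincide.

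By Theorem 2, DDND converges to $x^*=(1,1)$ and $\chi^*=1$, with total cost $3/2$. The point $x=(2/3,4/3)$, $\chi=2/3$ is feasible for (4) and costs $4/3$. Hence [1, Theorem 2] is false if its optimum is understood as that of (4).

### B. Need for a Deliverable Dispatch

Reduce the line capacity to $1/2$. Problem (4) remains feasible, but (3) does not. Layers (5) and (6) are unchanged, so the power component of $\hat s_1$ still tends to $1$. The power component of $\dot\lambda_1$ is then at least $1/2-o(1)$, and $\lambda$ diverges. Connected lines therefore cannot replace Assumption 2.

### C. Euclidean Projection of the Newton Direction

Take one EB with power load $1$ and heat load $2$. It has a generator of cost $\frac12p^2$ and a heater of cost $\frac12h^2$, each operating on $[0,2]$. It also has a combined unit of cost $p^2+ph+h^2+2p$ on $[0,2]^2$.

Set both prices, the generator, and the heater to $1$, and set the combined unit to $(0,1)$. Supply equals demand, so $z$ can be chosen to make $\dot y=0$. The generator and the heater feel no force. The Newton direction of the combined unit is

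$$\begin{pmatrix}2&1\\1&2\end{pmatrix}^{-1}\begin{pmatrix}-2\\-1\end{pmatrix}=\begin{pmatrix}-1\\0\end{pmatrix}.$$

Its Euclidean projection onto the tangent cone is zero, so the dispatch is stationary under that rule. It is not optimal, because heat can be shifted from the combined unit, with marginal cost $2$, to the heater, with marginal cost $1$.

## V. Conclusion

Under Assumptions 1–3, exponential convergence of the DDND dynamics (5)–(7) to the two-stage optimum follows from one Lyapunov function used twice. The Bregman energy absorbs the Hessian scaling, and the cross term supplies the missing decay of the prices. The rate obtained depends on a Hoffman constant. The argument does not quantify the advantage of Newton scaling over gradient descent observed in [1].

## Appendix A: Proof of Lemma 1

Write $R_k(w)=\langle g_k,w\rangle-\beta_k$, and let $\bar w$ be the point of $S$ nearest to $w$. The KKT conditions give $w-\bar w=\sum_{k\in I}\alpha_kg_k$, where $\alpha_k\ge0$ and $R_k(\bar w)=0$ for $k\in I$. By Carathéodory's theorem for cones, the vectors $g_k$, $k\in I$, can be taken linearly independent. There are finitely many such sets $I$, so $|\alpha|\le\kappa|w-\bar w|$ with $\kappa$ independent of $w$. Hence

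$$|w-\bar w|^2=\sum_{k\in I}\alpha_kR_k(w)\le\kappa\,|w-\bar w|\,|R(w)_+|.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Fix a solution. The letters $c$ and $C$ denote positive constants that may depend on the solution and change from line to line, but do not depend on $t$. Relations involving derivatives or $\nu$ hold almost everywhere.

Let $w=(y,z)$, and let $\bar w=(\bar y,\bar z)$ be the point of $S$ nearest to $w$. Put

$$\xi=x-x^*,\qquad u=\nabla f(x)-\nabla f(x^*),\qquad\sigma=\langle\nu,\xi\rangle.$$

Here $\sigma\ge0$ because $x^*\in\Omega$. Since $\dot u=\nabla^2f(x)\dot x$, (10) and (11) give

$$\begin{aligned}\dot u&=A^Ty-\nabla f(x^*)-u-\nu,\\ \dot y&=e-A\xi-Ly-L(z-\bar z),\qquad\dot z=Ly=L(y-\bar y).\end{aligned}\tag{12}$$

Define the energy and the dissipation by

$$E=f(x^*)-f(x)+\langle\nabla f(x),\xi\rangle+\tfrac12|w-\bar w|^2,\qquad D=|\xi|^2+|Ly|^2+\sigma.\tag{13}$$

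Strong convexity and (12) imply

$$E\ge\tfrac\mu2|\xi|^2+\tfrac12|w-\bar w|^2,\qquad|\dot w|\le C\sqrt E+|e|.\tag{14}$$

*Step 1: The energy.* Substituting (12) into $\dot E=\langle\dot u,\xi\rangle+\langle w-\bar w,\dot w\rangle$ yields

$$\dot E=\langle A^T\bar y-\nabla f(x^*),\xi\rangle-\langle u,\xi\rangle-\sigma-\langle y,Ly\rangle+\langle y-\bar y,e\rangle.$$

The first term is nonpositive by (11). Also $\langle u,\xi\rangle\ge\mu|\xi|^2$ and $\langle y,Ly\rangle\ge c|Ly|^2$. Thus

$$\dot E\le-cD+\sqrt{2E}\,|e|.\tag{15}$$

In particular, $\frac d{dt}\log(1+E)\le|e|$, so $E$ is bounded. Therefore $x$ stays in a compact convex subset of $\Omega$ containing $x^*$. The Hessian is bounded there, which gives

$$|u|\le C|\xi|,\qquad E\le C|\xi|^2+\tfrac12|w-\bar w|^2.\tag{16}$$

*Step 2: The cross term.* Let $\Theta$ be the vertex set of the polytope $\{\theta:x^*+\theta\in\Omega,\ \|\theta\|_\infty\le1\}$. By convexity, $g\in N_\Omega(x^*)$ if and only if $\langle g,\theta\rangle\le0$ for all $\theta\in\Theta$.

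Define an affine map $R(w)$ and a vector $q(t)$ by stacking the entries of the first two columns below, with both signs included. The third column follows from (12) and the identity $Ax^*+Lz-b=L(z-\bar z)$.

| $R$ | $q$ | $R-\dot q$ |
|---|---|---|
| $\langle A^Ty-\nabla f(x^*),\theta\rangle$, $\theta\in\Theta$ | $\langle u,\theta\rangle$ | $\langle u,\theta\rangle+\langle\nu,\theta\rangle$ |
| $\pm Ly$ | $0$ | $\pm Ly$ |
| $\pm L(Ax^*+Lz-b)$ | $\mp Ly$ | $\pm L(e-A\xi-Ly)$ |

The same identity and $\ker L^2=\ker L$ show that $S=\{w:R(w)\le0\}$.

The normal force $\nu$ need not be small, but only an upper bound on $\langle\nu,\theta\rangle$ is required. Since $x^*+\theta\in\Omega$,

$$\langle\nu,\theta\rangle=\langle\nu,x^*+\theta-x\rangle+\sigma\le\sigma.\tag{17}$$

Hence every entry of $R-\dot q$ is at most $C(\sqrt D+D+|e|)$.

Let $r=R(w)_+$. This is a Lipschitz function of $w$ that vanishes at $\bar w$. It is therefore locally absolutely continuous in $t$, and (14) and (16) give

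$$|r|\le C\sqrt E,\qquad|\dot r|\le C(\sqrt E+|e|),\qquad|q|\le C\min\{\sqrt D,\sqrt E\}.\tag{18}$$

Lemma 1 and (16) also give $|r|^2\ge cE-CD$. Using $r\ge0$, $\langle R,r\rangle=|r|^2$, and the boundedness of $E$, we obtain

$$\begin{aligned}\frac d{dt}\langle q,r\rangle&=|r|^2-\langle R-\dot q,r\rangle+\langle q,\dot r\rangle\\&\ge cE-C\big(\sqrt{DE}+D+|e|\big)\\&\ge\tfrac c2E-C(D+|e|).\end{aligned}\tag{19}$$

The last step is Young's inequality.

*Step 3: The rate.* Set

$$V=KE-\langle q,r\rangle.$$

By (18), $|\langle q,r\rangle|\le CE$. Choose the constant $K$ so large that $E\le V\le2KE$ and that the term $-KcD$ from (15) absorbs the term $CD$ from (19). Then

$$\dot V\le-cV+C|e|.$$

By Grönwall's inequality, $V$ tends to zero exponentially, and hence so does $E$. By (14), the same is true of $x-x^*$, $\operatorname{dist}(w,S)$, and $\dot w$. Integrating $\dot w$ over $[t,\infty)$ shows that $w$ converges exponentially to a limit, which lies in the closed set $S$. $\blacksquare$

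## Appendix C: Proof of Theorem 1

Layer (5) is (10) with

$$(f,\Omega,A,b,L,e)=(W,\Omega_x,B,l,L_G,0).\tag{20}$$

The equation $Bx+L_Gz=l$ is solvable for $z$ exactly when $\sum_is_i(x)=0$, so (9) becomes (2). Layer (7) is (10) for the triple $(\chi,\lambda,0)$ with

$$(f,\Omega,A,b,L,e)=(F,\Omega_\chi,O,s(x^*),0,\hat s-s(x^*)),\tag{21}$$

and (9) becomes (3).

At an equilibrium, (11) and (20) give $x=x^*$ and $L_Gy=0$, so the prices agree. By (6), $L_iv_i=0$, and (8) then gives $v=v^*$. Thus $\hat s=s(x^*)$, and (21) gives $\chi=\chi^*$. $\blacksquare$

## Appendix D: Proof of Theorem 2

By Lemma 2 and (20), $(x,y,z)$ converges exponentially to an equilibrium of (5) with $x=x^*$.

Next, put $\delta_i=v_i-v_i^*+B_i(x_i-x_i^*)$. By (8), the blocks of $\delta_i$ sum to zero, so $\delta_i$ lies in the range of $L_i$. By (6) and $L_iv_i^*=0$,

$$\dot\delta_i=-L_i\delta_i+L_iB_i(x_i-x_i^*).$$

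The matrix $L_i$ is positive definite on its range, and the forcing term decays exponentially. Hence $\delta_i\to0$, $v\to v^*$, and $\hat s\to s(x^*)$, all exponentially.

The input in (21) therefore decays exponentially. By Lemma 2, $(\chi,\lambda)$ converges exponentially to an equilibrium of (7) with $\hat s=s(x^*)$ and $\chi=\chi^*$. Take $\gamma$ to be the smallest of the exponents obtained. $\blacksquare$

## References

[1] Y. Li, D. W. Gao, W. Gao, H. Zhang, and J. Zhou, "A distributed double-Newton descent algorithm for cooperative energy management of multiple energy bodies in energy internet," *IEEE Trans. Ind. Informat.*, 2021, doi: 10.1109/TII.2020.3029974.

[2] H. Zhang, Y. Li, D. W. Gao, and J. Zhou, "Distributed optimal energy management for energy internet," *IEEE Trans. Ind. Informat.*, vol. 13, no. 6, pp. 3081–3097, 2017.

[3] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, pp. 259–269, 2016.

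[4] X. Nian, F. Li, and D. Liu, "Novel distributed algorithms design for nonsmooth resource allocation on weight-balanced digraphs," arXiv:2203.04783, 2022.

[5] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[6] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," arXiv:1903.09580, 2019.

[7] H. Saoud, "Explicit criteria for finite-time identification in sparse primal–dual dynamics," arXiv:2610.24163, 2026.

[8] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969, 2024.

[9] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 477–501, 2004.

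[10] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, pp. 263–265, 1952.

[11] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: A general approach," *Ann. Oper. Res.*, vol. 46, pp. 157–178, 1993.

[12] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, no. 950, 2009.

[13] D. P. Spanos, R. Olfati-Saber, and R. M. Murray, "Dynamic consensus on mobile networks," in *Proc. IFAC World Congr.*, 2005.

[14] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," arXiv:1809.04831, 2018.
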